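# The Optimal Error Exponent of Least-Squares Signal Extension for Slowly Modulated Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boundary effects in real-time time-frequency analysis can be reduced by forecasting the signal. The algorithm SigExt of Meynard and Wu does this with a least-squares recurrence of order $M$ fitted to $K$ equations. We determine how accurate it can be made. We consider boundedly many components with separated frequencies, whose amplitudes and frequencies have Hölder smoothness $s$ and vary on the time scale $1/\varepsilon$. The Gaussian noise level and the forecasting horizon are fixed. Over all deterministic choices with $2\le M\le(1-\delta)K$, where $\delta>0$ is fixed, the smallest worst-case mean squared error has order $\varepsilon^{2s/(4s+3)}$ if $s<3/2$. For every $s\ge3/2$ it equals $\varepsilon^{1/3+o(1)}$, so additional smoothness does not improve the exponent. We also determine the sizes of $M$ and $K$ needed to reach these rates. The minimax error is $\varepsilon^{2s/(2s+3)}$ up to a logarithm, which is smaller by a power of $\varepsilon$ for every $s$.

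## I. Introduction

A windowed time-frequency (TF) representation needs samples on both sides of the instant under study. In real-time monitoring, half of these samples have not yet been recorded, and the newest part of the representation is distorted. Meynard and Wu [1] replace the missing samples by a least-squares forecast, called SigExt, which is fast and performs well on physiological recordings.

Their guarantee concerns sums of sine waves, with the order $M$ fixed and the training length $K$ tending to infinity. The signals of interest, however, follow the adaptive harmonic model (AHM) [2], in which amplitudes and frequencies drift. A long training window then contains outdated information. The optimal choice of $K$ is left open in [1, Section III-C], and no error rate is given under the AHM.

Earlier work falls into three groups. The first treats stationary signals. Predicting a sine wave from $M$ noisy samples costs an error of order $1/M$ [3], and estimating $M$ coefficients costs $M/K$ [4]. Ing and Wei [5] justify the latter cost when a stationary autoregression is fitted and forecast on the same record, for orders up to $K^{1/2-\eta}$.

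The second group treats tracking. The closest work is that of Macchi and Bershad [6], who balance lag against estimation noise for recursive least squares applied to one linear chirp; see also [7]. It does not concern worst-case bounds over a smoothness class.

The third group uses other estimators, such as local polynomial models of the phase [8] or constrained reproducing filters, following Juditsky and Nemirovski (see [9]). These results do not apply to the unconstrained fit used by SigExt.

In this paper, we find the optimal worst-case error exponent of SigExt under the AHM. We assume separated frequencies, a fixed noise level, a fixed horizon, and deterministic parameters with $M\le(1-\delta)K$. Besides the two stationary costs, there are two obstructions.

1. *A recent change of frequency.* If the frequency starts to move near the end of the record, the fit has too few equations from which to learn the change. This determines the rate for smoothness $s<3/2$.
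2. *A linear chirp.* The fit learns every frequency visited during training and transmits the noise in that whole band. This keeps the exponent at $1/3$ for all $s\ge3/2$.

To our knowledge, these rates and their saturation are new. Much of the proof is devoted to excluding large orders. When $M$ is proportional to $K$, as in the experiments of [1], the smallest eigenvalue of the normalized noise Gram matrix tends to zero [10], and expansion about its mean fails.

Section II recalls the algorithm, Section III states the results, and Section IV concludes. The proofs are in the Supplementary Materials.

## II. Algorithm

We index samples by their age. Thus $x_1$ is the latest observation, $x_2,x_3,\dots$ are older, and $x_0,x_{-1},\dots$ are to be forecast. The record is as long as the algorithm requires. Put

$$
\mathbf x_k=(x_{k+1},\dots,x_{k+M})^T,\qquad X=(\mathbf x_1\ \cdots\ \mathbf x_K),\qquad \underline x=(x_1,\dots,x_K)^T .
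$$

*a) Model estimation.* SigExt computes

$$
\alpha=(XX^T)^{-1}X\underline x .
$$

Up to the order of its entries, this is the last row of the companion matrix in [1].

*b) Signal extension.* Starting from $\tilde x_t=x_t$ for $t\ge1$, it sets

$$
\tilde x_{-\ell}=\sum_{j=1}^M\alpha_j\,\tilde x_{j-\ell},\qquad 0\le \ell<L .
$$

The TF representation is then computed from the extended signal.

## III. Theoretical Performance

### A. Signal Model

We observe $x_t=z_t+\sigma w_t$, where $z_t=z(t)$, $\sigma>0$, and the $w_t$ are independent standard Gaussian variables.

Fix $s>0$, an integer $J\ge1$, and $\kappa\in(0,\pi/4]$. Let $p=\lceil s\rceil-1$. Call a function on $\mathbb R$ *$s$-regular* if its derivatives of orders $1,\dots,p$ are bounded by one and its $p$th derivative is $(s-p)$-Hölder with constant one. The class $\mathcal A_s(\varepsilon)$ consists of the signals

$$
z(t)=\sum_{i=1}^{J'}a_i(\varepsilon t)\cos\phi_i(t),\qquad \phi_i'(t)=\omega_i(\varepsilon t),\qquad 1\le J'\le J,
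$$

where the $a_i$ and $\omega_i$ are $s$-regular and

$$
1\le a_i\le2,\qquad \kappa\le\omega_i\le\pi-\kappa,\qquad |\omega_i-\omega_{i'}|\ge\kappa\quad(i\ne i').
$$

For $s=1$, amplitudes and frequencies change by at most $\varepsilon$ per sample, which is the usual AHM condition.

### B. Forecasting Error

Fix $L\ge1$ and $\delta\in(0,1)$. A deterministic pair $(M,K)$, which may depend on $\varepsilon$, is *admissible* if $2\le M\le(1-\delta)K$. As in [1], the error is measured against the clean signal:

$$
\mathcal R_\varepsilon(M,K)=\sup_{z\in\mathcal A_s(\varepsilon)}\ \max_{0\le\ell<L}\ \mathbb E(\tilde x_{-\ell}-z_{-\ell})^2 .
$$

Let $\mathcal R^*_\varepsilon$ be the infimum over admissible pairs. Limits are taken as $\varepsilon\to0$, and constants may depend on $s,J,\kappa,\sigma,L,\delta$.

**Theorem 1.**

(i) *Let $s<3/2$ and $\rho=2s/(4s+3)$. Then*

$$
\mathcal R^*_\varepsilon\asymp\varepsilon^{\rho}.
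$$

*This order is attained by $M=\lfloor\varepsilon^{-\rho}\rfloor$ and $K=2M^2$. Conversely, admissible pairs with $\mathcal R_\varepsilon(M,K)=O(\varepsilon^\rho)$ satisfy $M\asymp\varepsilon^{-\rho}$ and $K\asymp\varepsilon^{-2\rho}$.*

(ii) *Let $s\ge3/2$. Then*

$$
\mathcal R^*_\varepsilon=\varepsilon^{1/3+o(1)}.
$$

*Admissible pairs with $\mathcal R_\varepsilon(M,K)\le\varepsilon^{1/3+o(1)}$ satisfy $M=\varepsilon^{-1/3+o(1)}$ and $K=\varepsilon^{-2/3+o(1)}$.*

(iii) *For every $s$, admissible pairs with $K/M$ bounded satisfy $\mathcal R_\varepsilon(M,K)\ge\varepsilon^{o(1)}$.*

*Proof.* See Section S-I. The lower bounds use only one component and the first forecast sample. ∎

For $s=1$, the best error has order $\varepsilon^{2/7}$, and it requires $M\asymp\varepsilon^{-2/7}$ and $K\asymp\varepsilon^{-4/7}$. By (iii), the rule $K=\lfloor2.5M\rfloor$ used in [1] yields no polynomial rate for this risk.

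The exponents can be read as follows. The stationary costs $1/M+M/K$ balance when $K\asymp M^2$. A late change of frequency then adds $(\varepsilon K)^{2s}M^2$, which gives (i). A chirp adds its bandwidth $\varepsilon K$. The product of $1/M$, $M/K$ and $\varepsilon K$ is $\varepsilon$, which explains the exponent in (ii).

### C. Comparison with Other Extension Methods

**Theorem 2.** *Let $\mathcal R^{\rm opt}_\varepsilon$ be the infimum of the same worst-case risk over all measurable forecasts based on $(x_t)_{t\ge1}$. Then*

$$
\varepsilon^{2s/(2s+3)}\lesssim\mathcal R^{\rm opt}_\varepsilon\lesssim\varepsilon^{2s/(2s+3)}\log(1/\varepsilon).
$$

*Proof.* See Section S-II. ∎

This is the rate suggested by local polynomial estimation of the phase [8], and it serves here as a benchmark. The exponents of $\varepsilon$ compare as follows.

| Smoothness $s$ | $1/2$ | $1$ | $3/2$ | $2$ | $s\to\infty$ |
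|---|---|---|---|---|---|
| Best admissible SigExt | $1/5$ | $2/7$ | $1/3$ | $1/3$ | $1/3$ |
| Best forecast | $1/4$ | $2/5$ | $1/2$ | $4/7$ | $1$ |

### D. Performance of the Boundary Effects Reduction

Let $g$ be a fixed window supported on $\{-L,\dots,L\}$, with $g_1\neq0$. The last column of the boundary-free short-time Fourier transform is

$$
\tilde{\mathscr F}(\xi)=\sum_j g_j\,\tilde x_{1-j}\,e^{-\mathrm i\xi j}.
$$

Let $\mathscr F(\xi)$ be the same column computed with the true future samples. Parseval's identity and the independence of the future noise give

$$
\mathbb E\int_{-\pi}^{\pi}|\tilde{\mathscr F}-\mathscr F|^2\frac{d\xi}{2\pi}
=\sigma^2\sum_{j=1}^L|g_j|^2+\sum_{j=1}^L|g_j|^2\,\mathbb E(\tilde x_{1-j}-z_{1-j})^2 .
$$

No extension can remove the first term. Our lower bounds concern $\tilde x_0$, so Theorems 1 and 2 also give the optimal worst-case size of the second term.

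## IV. Conclusion

Under the assumptions of Section III, the best error exponent of SigExt is $\min\{2s/(4s+3),1/3\}$. Reaching it requires a training length equal to the square of the order, up to subpolynomial factors. No admissible choice of parameters closes the gap with the minimax exponent.

The results do not cover data-driven parameters, the nearly square regime $M/K\to1$, or nonlinear representations such as synchrosqueezing. The lower bounds on $\mathcal R_\varepsilon$ hold for every horizon, while the upper bounds require a fixed one.

# Supplementary Materials

## S-I. Proof of Theorem 1

### A. Preliminaries

#### 1) Notations

The forecast is homogeneous in the data. We therefore divide by $\sigma$, so that the noise has variance one and the amplitudes lie in $[A,2A]$, with $A=1/\sigma$. Write $F=\tilde x_0$ and $\mathcal R=\mathcal R_\varepsilon(M,K)$.

Define $\mathbf z_k,Z,\underline z$ and $\mathbf w_k,W,\underline w$ as in Section II. The subscript $\flat$ selects the first $M$ columns of a matrix. Put

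$$
G=XX^T,\qquad \Sigma=ZZ^T+KI,\qquad h=W\underline w,\qquad \nu=\sqrt{M/K},\qquad\tau=\nu\log K .
$$

The monomials in $h_j=\sum_kw_kw_{k+j}$ are all distinct, so $\mathbb E\,hh^T=KI$. The quadratic function

$$
V(\beta)=\|\underline z-Z^T\beta\|^2+K\|\beta\|^2
$$

is minimized at $\alpha_*=\Sigma^{-1}Z\underline z$, and

$$
\|\Sigma^{1/2}(\beta-\alpha_*)\|^2=V(\beta)-V(\alpha_*)\le V(\beta).\tag{1}
$$

For a random variable, $O(u)$ means that every fixed $L^q$ norm is eventually at most $C_qu$. The symbols $O_P$ and $o_P$ have their usual meaning. We write $\hat u(\theta)=\sum_ju_je^{\mathrm ij\theta}$.

We use three standard facts.

- A scalar or vector polynomial of degree $d$ in Gaussian variables has $L^q$ norm at most $(q-1)^{d/2}$ times its $L^2$ norm, for $q\ge2$ [11].
- If the values of a trigonometric polynomial of degree $O(K)$ are such Gaussian polynomials, with $L^2$ norm at most $v$, then its supremum is $O(v\log^{d/2}K)$. This follows by sampling at $O(K)$ points, using Bernstein's inequality, and taking $q=\log K$.
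- The norm of a Hankel or Toeplitz matrix is at most the supremum of its symbol.

#### 2) Lemmas

**Lemma 1 (Noise matrices).** *For $M\le K$,*

$$
\|W\|=O(\sqrt{K\log K}),\qquad \|W_\flat\|=O(\sqrt{M\log K}),\qquad\|WW^T-KI\|=O(\tau K).
$$

*If $|\sum_{t\in I}z_te^{\mathrm i\theta t}|\le U$ for all $\theta$ and all intervals $I\subset[1,K+M]$, then $\|ZW^T\|=O(U\sqrt{M\log K})$.*

*Proof.* The first two bounds follow from the facts above. Set the sequences to zero outside $[2,K+M]$ and let the column index range over $\mathbb Z$. This gives matrices $\bar W$ and $\bar Z$, each with two additional triangular Hankel blocks. These blocks have norm $O(\sqrt{M\log K})$ and at most $U$, respectively.

The matrices $\bar W\bar W^T-(K+M-1)I$ and $\bar Z\bar W^T$ are Toeplitz. Their symbols, restricted to lags of modulus less than $M$, have degrees two and one in the noise. The corresponding variances are $O(MK)$ and, by Parseval's identity, at most $2MU^2$. Bounding the suprema and subtracting the products of the triangular blocks proves the lemma. ∎

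**Lemma 2 (Separated oscillations).** *Let $f=\operatorname{Re}\sum_iP_ie^{\mathrm i\phi_i}$ be a sum of boundedly many terms, with complex polynomials $P_i$ of bounded degree. Suppose that on $\{1,\dots,n\}$ the increments of $2\phi_i$ and of $\phi_i\pm\phi_{i'}$, $i\neq i'$, stay a fixed distance from $2\pi\mathbb Z$ and have total variation $o(n)$. Then, for large $n$,*

$$
\max_{-L\le t\le n}f(t)^2\lesssim\frac1n\sum_{t=1}^nf(t)^2 .\tag{2}
$$

*For given phases and degrees, there is a vector $\beta\in\mathbb R^n$ with $\|\beta\|^2\lesssim1/n$ and $f(0)=\sum_j\beta_jf(j)$ for all such $f$.*

*Proof.* Suppose the increments of $\psi$ stay a fixed distance from $2\pi\mathbb Z$ and have total variation $v$. Summation by parts gives, on every interval,

$$
\Big|\sum_te^{\mathrm i\psi(t)}\Big|=\Big|\sum_t\frac{e^{\mathrm i\psi(t+1)}-e^{\mathrm i\psi(t)}}{e^{\mathrm i(\psi(t+1)-\psi(t))}-1}\Big|\lesssim1+v .\tag{3}
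$$

For a polynomial of bounded degree, both the maximum and the total variation on $[-L,n]$ are at most a constant times its root mean square on $\{1,\dots,n\}$. A second summation by parts therefore gives

$$
\sum_t f(t)^2=\big(\tfrac12+o(1)\big)\sum_i\sum_t|P_i(t)|^2,
$$

and (2) follows. The vector $\beta$ is the Riesz representative of $f\mapsto f(0)$. ∎

**Lemma 3 (Expansion of the coefficients).** *Fix $\gamma,C_0>0$. Suppose that $M\le K^{1-\gamma}$ and*

$$
V(\alpha_*)\le C_0K/M,\qquad\|\Sigma^{-1/2}Z\|_F\le C_0 .\tag{4}
$$

*Let $E=\Sigma^{-1/2}(G-\Sigma)\Sigma^{-1/2}$ and $\Gamma=1+\|(I+E)^{-1}\|$. Then $\|\alpha_*\|\lesssim M^{-1/2}$ and $\|E\|=O(\tau)$. In particular, $\Gamma\le3$ with probability tending to one. For deterministic $v$, and for $u=(w_{j-\ell}\mathbf 1_{j>\ell})_{j\le M}$ with $0\le\ell<L$,*

$$
\|\Sigma^{1/2}(\alpha-\alpha_*)\|=\Gamma\,O(\sqrt M),\tag{5}
$$

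$$
v^T(\alpha-\alpha_*)=\Gamma\,O\big((1+\tau\sqrt M)\|\Sigma^{-1/2}v\|\big),\tag{6}
$$

$$
u^T(\alpha-\alpha_*)=u^TG^{-1}h+\Gamma\,O(\nu),\tag{7}
$$

$$
u^TG^{-1}h=\Gamma\,O\big(\nu(1+\tau^2\sqrt M)\big).\tag{8}
$$

*Proof.* Condition (4) gives $\|\alpha_*\|\lesssim M^{-1/2}$, and hence $\|\alpha_*\|_1\lesssim1$. It also gives $\|\Sigma^{-1/2}ZW^T\|_F=O(\sqrt M)$. Since $\Sigma\succeq KI$, Lemma 1 yields $\|E\|=O(\tau)$.

Let $e=\underline z-Z^T\alpha_*$, so that $Ze=K\alpha_*$. The normal equations give $\alpha-\alpha_*=G^{-1}(h+\xi)$, where

$$
\xi=Z(\underline w-W^T\alpha_*)+We-(WW^T-KI)\alpha_* .
$$

The covariance of $\underline w-W^T\alpha_*$ is at most $(1+\|\alpha_*\|_1)^2I$. Next, $\mathbb E\|We\|^2=M\|e\|^2\lesssim K$. Each entry of the last term is a centered quadratic form with variance at most $2K\|\alpha_*\|^2$. Hence $\|\Sigma^{-1/2}\xi\|=O(1)$.

Since $\|\Sigma^{-1/2}h\|=O(\sqrt M)$ and $\|\Sigma^{-1/2}u\|=O(\nu)$, this proves (5) and (7). For (6), use $(I+E)^{-1}=I-E(I+E)^{-1}$ and $\mathbb E(v^T\Sigma^{-1}h)^2\le\|\Sigma^{-1/2}v\|^2$.

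For (8), expand one step further:

$$
u^TG^{-1}h=u^T\Sigma^{-1}h-u^T\Sigma^{-1}(ZW^T+WZ^T)\Sigma^{-1}h-u^Tf+\Gamma\,O(\nu\tau^2\sqrt M),
$$

where $f=\Sigma^{-1}(WW^T-KI)\Sigma^{-1}h$. We bound the three terms in turn.

First, $\Sigma^{-1}=(I-P)/K$ with $0\preceq P\preceq I$ and $\operatorname{tr}P\le C_0^2$, so $\|Pu\|=O(1)$. In $u^Th=\sum_{j>\ell,\,k}w_{j-\ell}w_kw_{j+k}$, distinct monomials are orthogonal and each occurs at most twice. Thus $u^Th=O(\sqrt{MK})$, and the first term is $O(\nu)$.

Second, $\|Z^T\Sigma^{-1}\|_F\lesssim K^{-1/2}$ gives $\|Z^T\Sigma^{-1}u\|=O(K^{-1/2})$ and $\|Z^T\Sigma^{-1}h\|=O(1)$. Since $\tau\to0$, we have $\|W\|=O(\sqrt K)$. Hence $\|W^T\Sigma^{-1}h\|=O(\sqrt M)$ and $\|W^T\Sigma^{-1}u\|=O(\nu)$. The second term is $O(\nu)$.

Third, $\|f\|=O(\tau\nu)$. Let $f'$ be obtained by resampling $w_1,\dots,w_M$ independently. This changes $WW^T$ by $O(M\log K)$ and $h$ by $O(M)$, so $\|f-f'\|=O(\tau\nu^2)$. As $f'$ is independent of $u$, we get $u^Tf=O(\tau\nu+\tau\nu^2\sqrt M)$. ∎

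The next lemma controls the conditioning at every admissible order. Let $\mathcal T_\omega\subset\mathbb R^K$ be spanned by the sines and cosines of frequencies $\pi/2$ and $\omega$.

**Lemma 4 (Conditioning).** *Fix $\eta\in(0,1/2)$. For admissible $(M,K)$ with $K$ large, the following event $\mathcal G$ has probability at least $1-e^{-c\log^2K}$:*

$$
\operatorname{dist}(W^Tv,\mathcal T_\omega)\ge K^{1/2-\eta}\|v\|\quad\text{for all }v\in\mathbb R^M\text{ and all }\omega .
$$

*Proof.* By padding $v$ with zeros, we may assume $M=\lfloor(1-\delta)K\rfloor$. We first prove the statement with $\|W^Tv\|$ in place of the distance.

*Step 1: localization in frequency.* Let $m=\lfloor\delta K/4\rfloor$, $M'=M+m$ and $K'=K-m$, so that $M'\le(1-\delta/2)K'$. Let $W'$ be the $M'\times K'$ Hankel matrix of $w$.

Convolving $\lceil20\log K\rceil$ equal rectangular windows gives a real unit vector $\varphi$, supported in $\{0,\dots,m\}$, with $|\hat\varphi|\le K^{-10}$ at distance more than $C\log K/K$ from the origin.

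Suppose that $\|v\|=1$ and $\|W^Tv\|\le K^{1/2-\eta}$. Choose $\theta$ uniformly among the $K$ Fourier frequencies and $\chi$ uniformly in $\{0,\pi/2\}$. Convolve $v$ with $(\sqrt2\varphi_j\cos(j\theta+\chi))_j$ to obtain $v'$. This random filter preserves squared norms on average, so

$$
\mathbb E\|v'\|^2=1,\qquad\mathbb E\|W'^Tv'\|^2\le K^{1-2\eta}.
$$

Some choice of $(\theta,\chi)$ therefore satisfies $2\|v'\|^2\ge1+K^{2\eta-1}\|W'^Tv'\|^2$. The vector $u=K^{\eta-1/2}v'/\|v'\|$ then satisfies $\|W'^Tu\|\le2$ and

$$
\|u\|=K^{\eta-1/2},\qquad|\hat u|\le K^{-9}\ \text{outside }I_\theta,\tag{9}
$$

where $I_\theta$ is the $C\log K/K$-neighborhood of $\{\pm\theta\}$. Let $\mathcal U$ be the deterministic set of all $u\in\mathbb R^{M'}$ satisfying (9) for some Fourier frequency $\theta$.

*Step 2: one vector.* Put $\Phi(u)=\frac1{2\pi}\int\log(1+|\hat u|^2)$. The vector $W'^Tu$ is stationary Gaussian with spectral density $|\hat u|^2$. Szegő's inequality states that an $n\times n$ Toeplitz matrix with positive symbol $f$ has determinant at least $\exp(\frac n{2\pi}\int\log f)$ [12]. Consequently,

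$$
\mathbb P(\|W'^Tu\|\le3)\le e^{9/2}\,\mathbb Ee^{-\|W'^Tu\|^2/2}\le e^{9/2}e^{-K'\Phi(u)/2}.\tag{10}
$$

For $u\in\mathcal U$, Parseval's identity gives $\max|\hat u|\ge K^{\eta/2}$. Regard $\hat u$ as a polynomial of degree at most $K$. Its maximum on the unit circle is at most $r^{-K}$ times its maximum on the circle of radius $r<1$. The Poisson inequality bounds the logarithm of the latter maximum by $\Phi(u)/(1-r)$. Taking $1-r=\eta\log K/(8K)$ gives

$$
K\Phi(u)\gtrsim\log^2K .\tag{11}
$$

*Step 3: counting.* Let $N=\lceil M'/2\rceil$. By Markov's inequality, for each $u\in\mathcal U$ there is $\vartheta\in[0,2\pi/N]$ with $|\sin N\vartheta|\ge c$ and

$$
\sum_{i<N}\log\big(1+|\hat u(\vartheta+2\pi i/N)|^2\big)\le(1+\delta/8)N\Phi(u)+1 .
$$

The added constant allows us to take $\vartheta\in K^{-3}\mathbb Z$, since $|\hat u'|\le K^{1+\eta}$.

Only $O(\log K)$ of these nodes lie in $I_\theta$. Round the values of $\hat u$ there to points $g_i$ of the lattice $(\mathbb Z+\mathrm i\mathbb Z)/\log^2K$. Call $(\theta,\vartheta,(g_i))$ the code of $u$, and choose one representative for each code.

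For a real vector $d$ of length at most $2N$,

$$
\frac1N\sum_{i<N}|\hat d(\vartheta+2\pi i/N)|^2=\sum_{j\le N}|d_j+e^{\mathrm iN\vartheta}d_{j+N}|^2\ge(1-|\cos N\vartheta|)\|d\|^2 .
$$

Two vectors with the same code thus have squared distance $O(1/(K\log^3K))$. Moreover, $\|W'\|\le\sqrt K\log K$ except with probability $e^{-c\log^2K}$. Outside this exceptional event, Step 1 produces a representative with $\|W'^Tu\|\le3$.

We have $K'/2\ge(1+\delta/8)^2N+cK$. By (10) and (11), the probability that such a representative exists is at most

$$
CK^4e^{-c\log^2K}\Big(\sum_g(1+|g|^2)^{-1-\delta/8}\Big)^{C\log K}\le e^{-c'\log^2K},
$$

because the sum over the lattice is $O(\log^4K)$.

*Step 4: removing $\mathcal T_\omega$.* Now let $m=4\lfloor\delta K/32\rfloor$. Let $q$ be the filter with generating function $Q(\zeta^m)$, where

$$
Q(\zeta)=(1-\zeta)(1-2\zeta\cos m\omega+\zeta^2).
$$

This filter has norm at most $8$ and annihilates $\mathcal T_\omega$. It maps $W^Tv$ to $W''^T(q*v)$, where $W''$ is the $(M+3m)\times(K-3m)$ Hankel matrix of $w$.

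Finally, $\|q*v\|\gtrsim\|v\|$ uniformly in $\omega$. Indeed, $v$ is recovered using the first $\lceil M/m\rceil=O(1)$ coefficients of $1/Q$. Apply Steps 1–3 to $W''$, with $\delta/4$ and $\eta/2$. ∎

The last lemma is Chatterjee's coupling method [13], combined with the normal equations.

**Lemma 5 (Perturbing the record).** *Let $x'=x+\Delta$, and use primes for quantities built from $x'$. Put $\Delta_X=X'-X$ and $r=\underline x-X^T\alpha$. Then*

$$
F'-F=\alpha^T(\mathbf x_0'-\mathbf x_0)+\mathbf x_0'^TG'^{-1}\big[\Delta_Xr+X'(\underline\Delta-\Delta_X^T\alpha)\big].\tag{12}
$$

*Suppose the laws of $x$ and $x'$ are within total variation distance $1/2$, and $|F'-F|\ge a$ with probability tending to one. Then $\mathbb E(F-z_0)^2\gtrsim a^2$.*

*Proof.* Identity (12) follows from $G'(\alpha'-\alpha)=X'(\underline x'-X'^T\alpha)$ and $Xr=0$. The probabilities of $|F-z_0|\ge a/2$ and $|F'-z_0|\ge a/2$ have sum at least $1-o(1)$ and differ by at most $1/2$. The first is therefore at least $1/4-o(1)$. ∎

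### B. Upper Bound

Let $M=\lfloor\varepsilon^{-\rho'}\rfloor$ and $K=2M^2$, where

$$
0<\rho'\le\frac{2s}{4s+3},\qquad\rho'<\frac13 .
$$

We prove that $\mathcal R\lesssim1/M$. This gives the upper bounds in (i) and (ii).

The conditions on $\rho'$ mean that $(\varepsilon K)^sM\lesssim M^{-1/2}$ and that $\varepsilon KM$ decays as a power of $\varepsilon$. Expand $a_i$ and $\omega_i$ at zero. For $-L\le k\le K$ and $0\le j\le M$, the quantity

$$
\phi_i(k+j)-\phi_i(k)-\omega_i(0)j
$$

is a polynomial in $(k,j)$ of size $O(\varepsilon KM)$, up to an error $O((\varepsilon K)^sM)$. Truncating the exponential series at a sufficiently large fixed order gives polynomials $Q_i$ of bounded degree such that

$$
z_{k+j}=\operatorname{Re}\sum_iQ_i(k,j)\,e^{\mathrm i\phi_i(k)}e^{\mathrm i\omega_i(0)j}+O(M^{-1/2}).
$$

Lemma 2 in the variable $j$ provides one vector $\beta$ with $\|\beta\|^2\lesssim1/M$ and $|z_k-\beta^T\mathbf z_k|\lesssim M^{-1/2}$ for all these $k$. Thus $V(\beta)\lesssim K/M$.

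Lemma 2 also applies in the variable $k$, since the increments of $\phi_i$ have total variation $O(K\varepsilon^{\min(s,1)})$. It gives

$$
(v^T\mathbf z_k)^2\lesssim K^{-1}\|Z^Tv\|^2+\|v\|^2\quad\text{for all }v .
$$

Equivalently, $\|\Sigma^{-1/2}\mathbf z_k\|^2\lesssim1/K$ for $-L\le k\le K$. In particular, (4) holds.

We next check that $\Gamma=O(1)$. The columns $1,M+1,\dots,(2M-1)M+1$ of $X$ have independent entries. In this $M\times2M$ submatrix, the squared distance from a row to the span of the others is conditionally a noncentral $\chi^2$ variable with $M+1$ degrees of freedom. The reciprocals of these squared distances bound the diagonal entries of $G^{-1}$. Hence $\operatorname{tr}G^{-1}=O(1)$, and $\Gamma=O(MK)$.

Moreover, $\Gamma\le3$ unless $\|E\|>1/2$, an event whose probability is smaller than every power of $1/K$. Hölder's inequality gives $\Gamma=O(1)$.

The errors $e_\ell=\tilde x_{-\ell}-z_{-\ell}$ satisfy

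$$
e_\ell=(\alpha^T\mathbf z_{-\ell}-z_{-\ell})+\alpha^Tu+\sum_{j=1}^\ell\alpha_je_{\ell-j},
$$

with $u$ as in Lemma 3. The first term is $O(M^{-1/2})$ by (1) and (6). The second is $O(M^{-1/2})$ by (7) and (8). Finally, $\|\alpha\|=O(1)$ by (5). Induction gives $e_\ell=O(M^{-1/2})$ for $\ell<L$. ∎

### C. Lower Bound for a Sine Wave

A *tone* will mean a signal $A\cos(\pi t/2+\varphi)$. Its windows lie in the plane $S\subset\mathbb R^M$ spanned by $(\cos(\pi j/2))_j$ and $(\sin(\pi j/2))_j$. Every tone is predicted exactly by

$$
\beta^\circ_j=\frac{\cos(\pi j/2)}{\lfloor M/2\rfloor},\qquad\beta^\circ\in S,\qquad\|\beta^\circ\|_1=1,\qquad\|\beta^\circ\|^2\le\frac3M .
$$

Since $Z$ has rank two, a tone satisfies (4).

Let $P_S$ be the orthogonal projection on $S$. If at least $K/2$ consecutive columns of $Z$ come from a tone, summing them in pairs gives $\Sigma\succeq KI+cMK\,P_S$. Hence

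$$
\|\Sigma^{-1/2}v\|^2\lesssim\frac{\|v\|^2}{MK}\qquad(v\in S).\tag{13}
$$

For a tone, $Z^Tv\in\mathcal T_\omega$, so $\mathcal G$ implies $s_{\min}(X)\ge K^{1/2-\eta}$. Whenever $s_{\min}(X)\gtrsim K^{1/2-\eta}$ and $\|W\|\lesssim\sqrt K\log K$, the matrix $Y=\Sigma^{-1/2}X$ satisfies

$$
K^{-3\eta}I\preceq YY^T\preceq K^\eta I\tag{14}
$$

for large $K$. This follows from $\Sigma\preceq2G+2WW^T+KI$ and $\|Y\|\le1+\|W\|/\sqrt K$. We will also use the identity

$$
F=\beta^{\circ T}\mathbf x_0+(\Sigma^{-1/2}\mathbf x_0)^T(YY^T)^{-1}Y(\underline x-X^T\beta^\circ).\tag{15}
$$

**Proposition 1.** *Let $z_t=A\cos(\pi t/2)$ and fix $\gamma\in(0,1/4)$. For admissible pairs with $K$ large,*

$$
\mathbb E(F-z_0)^2\gtrsim
\begin{cases}
1/M+M/K,&M\le K^{1-\gamma},\\
K^{-5\gamma},&M>K^{1-\gamma}.
\end{cases}
$$

*Proof.* **Case 1: $M\le c_0\sqrt K$.** By Lemma 3 and (13),

$$
F-z_0=(\alpha_*^T\mathbf z_0-A)+\alpha_*^T\mathbf w_0+\Gamma\,O(\nu).
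$$

The first two terms form a Gaussian variable with second moment

$$
(\alpha_*^T\mathbf z_0-A)^2+\|\alpha_*\|^2\ge\frac{A^2}{1+\|\mathbf z_0\|^2}\gtrsim\frac1M .
$$

Since $\nu\le c_0M^{-1/2}$, the claim follows for a sufficiently small constant $c_0$.

**Case 2: $c_0\sqrt K<M\le K^{1-\gamma}$.** It suffices to prove the bound $c\nu^2$. Put $p_t=\sum_{j\le M}w_jw_{t+j}$ and

$$
\Delta_t=(MK)^{-1/2}p_t\,\mathbf 1_{M<t\le K}.
$$

Given $\mathbf w_0$, the remaining noise is transformed by $I+B$, where $B$ is strictly triangular and $\|B\|_F^2\le\|\mathbf w_0\|^2/M$. The conditional Kullback–Leibler divergence is $\|B\|_F^2/2$, whose mean is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Each value of $\hat\Delta$ is a centered quadratic form with variance at most one. Thus $\|\Delta_X\|+\|\underline\Delta\|=O(\log K)$.

Let $g=G'^{-1}\mathbf x_0$ and $\theta=K^{-1/2}+\tau\nu$, so that $\theta=o(\nu/\log K)$. Since $\Sigma^{-1/2}G'\Sigma^{-1/2}=I+O_P(\tau)$, (13) gives $\Sigma^{1/2}g=\Sigma^{-1/2}\mathbf w_0+O_P(\theta)$. The bounds on $Pu$ and $Z^T\Sigma^{-1}u$ in the proof of Lemma 3 then yield

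$$
g=\mathbf w_0/K+O_P(\theta/\sqrt K),\qquad X'^Tg=W^T\mathbf w_0/K+O_P(\theta).
$$

By (4) and (5), both $\|\alpha\|$ and $\|r-\underline w\|/\sqrt K$ are $O_P(M^{-1/2}+\nu)$, hence $o_P(1/\log K)$. Substituting in (12),

$$
\begin{aligned}
F'-F&=K^{-1}\mathbf w_0^T(W\underline\Delta+\Delta_X\underline w)+o_P(\nu)\\
&=\frac{\nu}{MK}\sum_{M<t\le K}(p_t^2+p_tq_t)+o_P(\nu),
\end{aligned}
$$

where $q_t=\sum_{j\le M}w_jw_{t-j}$.

The indices $t\le2M$ contribute $O(M^2)$ to the sum. Given $\mathbf w_0$, the other summands are $2M$-dependent, with mean $\|\mathbf w_0\|^2$ and variance at most $C\|\mathbf w_0\|^4$. The sum is therefore $MK(1+o_P(1))$. Thus $F'-F=\nu(1+o_P(1))$, and Lemma 5 applies.

**Case 3: $M>K^{1-\gamma}$.** We approximate the error by a polynomial of low degree, and then show that many Fourier coefficients of the noise influence it.

Let $\eta=\gamma/40$ and $n=K+M$. Let $(\zeta_i)$ be the coordinates of $(w_1,\dots,w_n)$ in the real orthonormal Fourier basis. Condition on $|\zeta_i|\le\log K$ for all $i$. The resulting law $\mathbb P_*$ is a product measure with density at most two relative to the original law. Embedding $W$ in a cyclic Hankel matrix shows that $\|W\|\lesssim\sqrt K\log K$ on its support.

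In (15), replace $(YY^T)^{-1}$ by

$$
K^{-\eta}\sum_{0\le j<K^{5\eta}}(I-K^{-\eta}YY^T)^j,
$$

and subtract $z_0$. This gives a polynomial $\mathsf p(\zeta)$ of degree $O(K^{5\eta})$, bounded by $K^C$ on the support of $\mathbb P_*$. By (14), it differs from $F-z_0$ by at most $K^{-10}$ on $\mathcal G$.

Let $\mathsf v_i$ be the variance of $\mathsf p$ in $\zeta_i$, given the other coordinates. Each term of the Hoeffding decomposition [14] of $\mathsf p$ involves at most $\deg\mathsf p$ coordinates. Using Lemma 4 for the complement of $\mathcal G$, we obtain

$$
\sum_i\mathbb E_*\mathsf v_i\le(\deg\mathsf p)\operatorname{Var}_*\mathsf p\lesssim K^{5\eta}\big(\mathbb E(F-z_0)^2+K^{-10}\big).\tag{16}
$$

Consider a coordinate $\zeta_i$ corresponding to a cosine of frequency $\omega\in[\pi/8,\pi/4]$. There are at least $cK$ of these. With probability at least $1/2$, the other coordinates are such that $\mathcal G$ has conditional probability at least $0.99$. Fix such values.

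By Chebyshev's inequality, there are a number $\mu$ and a set of $\zeta_i\in[-1,1]$ of Lebesgue measure at least $1/2$ on which $\mathcal G$ holds and

$$
|F-\mu|\le2\sqrt{\mathsf v_i}+K^{-10}.\tag{17}
$$

Take one point of this set as the base record $x$. Varying $\zeta_i$ adds $t\cos(\omega k)$ to $x_k$, and the set becomes a set of $|t|\lesssim K^{-1/2}$ of measure $\gtrsim K^{-1/2}$.

We have $X(t)=X+tH$, where $H_{jk}=\cos\omega(j+k)$ has rank two. Let $H=U_1\Lambda U_2^T$ be its reduced singular value decomposition. Both singular values have order $\sqrt{MK}$.

Put $q(t)=\det G(t)/\det G(0)$. By the Cauchy–Binet formula, $q$ is a polynomial of degree at most four. The same holds for

$$
\det G(t)\,\big(\mu+t-F(t)\big)=\det\left[
\begin{pmatrix}X(t)&0\\0&1\end{pmatrix}
\begin{pmatrix}X(t)^T&\underline x(t)\\\mathbf x_0(t)^T&\mu+t\end{pmatrix}\right],
$$

since each factor is perturbed by a matrix of rank two. Consequently, $q(t)(F(t)-\mu)$ is a polynomial of degree at most five, and its $t^5$ coefficient is the $t^4$ coefficient $q_4$ of $q$.

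At most two singular values of $G^{-1/2}X(t)$ exceed one. Hence, for $|t|\lesssim K^{-1/2}$,

$$
0\le q(t)\le\big(1+|t|\,\|H\|/s_{\min}(X)\big)^4\lesssim K^{4\eta}.
$$

A monic quintic has modulus at most $a$ on a set of measure at most $10a^{1/5}$. Therefore (17) implies

$$
q_4K^{-5/2}\lesssim K^{4\eta}\big(\sqrt{\mathsf v_i}+K^{-10}\big).\tag{18}
$$

It remains to bound $q_4$ from below. Let $\Pi$ project onto the orthogonal complement of the row space of $(I-U_1U_1^T)X$. Taking a Schur complement gives

$$
q_4=(\det\Lambda)^2\,\det(U_1^TG^{-1}U_1)\,\det(U_2^T\Pi U_2).
$$

By (14), $G^{-1}\succeq K^{-1-\eta}(I-P_S)$. Also $\|P_SU_1\|\lesssim1/M$. The middle factor is thus $\gtrsim K^{-2-2\eta}$.

For a unit vector $u$ in the range of $U_2$ and any $v$,

$$
\|u-X^Tv\|\ge\max\Big\{K^{1/2-\eta}\|v\|,\ \tfrac12-K^{1/2+\eta}\|v\|\Big\}\ge\tfrac14K^{-2\eta}.
$$

The first bound in the maximum comes from $\mathcal G$. The second holds because $u$ is almost orthogonal to all tones. The last factor in $q_4$ is therefore $\gtrsim K^{-8\eta}$, and $q_4\gtrsim M^2K^{-10\eta}$.

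By (18), $\mathbb E_*\mathsf v_i\gtrsim(M/K)^4K^{-1-28\eta}$. Summing in (16) gives

$$
\mathbb E(F-z_0)^2\gtrsim K^{-4\gamma-33\eta}\ge K^{-5\gamma}.\qquad∎
$$

### D. Lower Bound for Very Long Training Windows

**Proposition 2.** *For admissible pairs with $K\ge\varepsilon^{-8}$, we have $\mathcal R\gtrsim1$.*

*Proof.* Let $T=1/\varepsilon$. Choose a smooth function $\chi$ with bounded derivatives such that $\chi(0)=0$, $u\le\chi(u)\le1$ on $[0,1]$, and $\chi=1$ on $[1,\infty)$. Let $N=2\lfloor cT\rfloor$. For small $c$, the signals

$$
z^{(i)}(t)=(-1)^iA\cos\big(\pi t/2+\pi i\chi(\varepsilon t)\big),\qquad0\le i<N,
$$

belong to the class. They all equal $z^\circ(t)=A\cos(\pi t/2)$ for $t\ge T$.

Put $D=N^{-1}\sum_i(-1)^iz^{(i)}$. Then $D_0=A$ and $D_t=0$ for $t\ge T$. A geometric sum gives $|D_t|\lesssim1/t$ for $1\le t<T$. Thus $\sum_{t\ge1}D_t^2\lesssim1$.

We claim that $F$ is almost affine in the latest $T$ samples. Take the base record $x^\circ_t=z^\circ_t+w_t\mathbf 1_{t>T}$, and use (15) with the matrix $\Sigma$ of $z^\circ$. Its second term is $\sqrt K\,a^T(YY^T)^{-1}Yb$, where

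$$
a=\Sigma^{-1/2}\mathbf x_0,\qquad b=(\underline x-X^T\beta^\circ)/\sqrt K .
$$

Deleting the latest noise samples changes $W$ by at most $\sum_{t\le T}|w_t|=O(K^{1/8})$. By Lemmas 1 and 4, (13) and (14), the base record satisfies

$$
\|a\|,\ \|Y\|,\ \|b\|\le K^\eta,\qquad s_{\min}(Y)\ge K^{-2\eta}
$$

with probability tending to one. This event depends only on the older noise, on which we now condition.

Consider a perturbation $v$ supported on $[1,T]$ with $\|v\|_1\lesssim T$. It changes $a,Y,b$ linearly, by $O(K^{-3/8})$. In that neighborhood, the second derivatives of $a^T(YY^T)^{-1}Yb$ are at most $K^{C\eta}$. For small $\eta$, we obtain uniformly in $v$

$$
F(x^\circ+v)=F(x^\circ)+l^Tv+o(1),
$$

where $l$ depends only on the older noise.

Under $z^{(i)}$, the error is therefore within $o(1)$ of a Gaussian variable with variance $\|l\|^2$ and mean

$$
m_i=F(x^\circ)+l^T(z^{(i)}-z^\circ)-z^{(i)}_0,
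$$

provided that $\sum_{t\le T}|w_t|\le10T$. This condition has probability at least $0.9$. The conditional risk is thus at least $c(m_i^2+\|l\|^2)-o(1)$.

Since $N^{-1}\sum_i(-1)^im_i=l^TD-A$, the average of these risks is at least

$$
c\big((l^TD-A)^2+\|l\|^2\big)-o(1)\gtrsim1 .
$$

Integrating over the older noise proves the claim. ∎

### E. Lower Bound for a Recent Change of Frequency

**Proposition 3.** *Let $s<3/2$ and $R=\varepsilon^{-2s/(4s+3)}$. Suppose that admissible pairs satisfy*

$$
\mathcal R\lesssim1/R,\qquad M\gtrsim R,\qquad RM\lesssim K\le\varepsilon^{-8}.
$$

*Then $K\lesssim R^2$.*

*Proof.* Suppose that $K/R^2\to\infty$ along a sequence. The hypotheses give $\nu\lesssim R^{-1/2}$, $\log K\lesssim\log R$, and $M\le K^{1-\gamma}$ for a fixed $\gamma>0$.

*Construction.* Fix a large $\lambda$ and put $b=\lambda R^{-1/2}$. Define $T$ by

$$
\varepsilon^sT^sM_*=b,\qquad M_*=\min(M,T).
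$$

Equivalently, $T^sM_*=\lambda R^{2s+1}$. With constants that may depend on $\lambda$,

$$
R\lesssim M_*\lesssim R^{\frac{2s+1}{s+1}}\le R^{8/5},\qquad T\lesssim R^2=o(K),
$$

and

$$
\frac{TM_*b^2}{K}\asymp\frac{RM_*}{K}\Big(\frac R{M_*}\Big)^{1/s}\longrightarrow0 .\tag{19}
$$

The limit holds because $RM_*/K$ and $R/M_*$ are bounded and their product tends to zero.

For $t\ge0$, let

$$
z(t)=A\sin\big(\pi t/2+\psi(t)\big),\qquad\psi(t)=c\,\varepsilon^s\big[(T-t)_+^{s+1}-T^{s+1}\big].
$$

The frequency profile is $\pi/2-c(s+1)(\varepsilon T-u)_+^s$, and $\varepsilon T\to0$. After a smooth cutoff on $u<0$, the signal belongs to the class if $c$ is small. For $t\ge T$ it equals a tone $z^\circ$.

For $0\le k<T$, the samples $z_k,\dots,z_{k+M}$ differ from those of a tone by $O(b)$, in at most $M_*+1$ positions. To see this, freeze $\psi$ at $k$ when $M\le T$, and compare with $z^\circ$ when $M>T$. Put $e=\underline z-Z^T\beta^\circ$. Using (13), we get

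$$
\|e\|^2\lesssim Tb^2,\qquad\|\Sigma^{-1/2}\mathbf z_k\|^2\lesssim\frac{1+M_*b^2\mathbf 1_{k<T}}K .
$$

We have $Tb^2=o(K/M)$. This follows from (19) when $M\le T$, and from $Tb^2\lesssim R^{3/5}$ otherwise. Together with (19), it shows that (4) eventually holds with a constant independent of $\lambda$.

*The signal contribution.* We have $z_0=0$ and

$$
\beta^{\circ T}\mathbf z_0=\frac A{\lfloor M/2\rfloor}\sum_{1\le i\le M/2}\sin\psi(2i).
$$

For $t\le M$, the quantity $-\psi(t)$ has order $\varepsilon^sT^s\min(t,T)\le b$. Hence $|\beta^{\circ T}\mathbf z_0|\ge2c_1b$, with $c_1$ independent of $\lambda$.

Now $\alpha_*-\beta^\circ=\Sigma^{-1}(Ze-K\beta^\circ)$ and $\|\Sigma^{-1/2}\mathbf z_0\|\lesssim b\sqrt{M_*/K}$. By (13) and (19),

$$
|\mathbf z_0^T(\alpha_*-\beta^\circ)|\lesssim b\sqrt{M_*/K}\,\big(b\sqrt T+\sqrt K/M\big)=o(b).
$$

By (6), $\mathbf z_0^T(\alpha-\alpha_*)=O_P(b\nu+b\tau\nu\sqrt{M_*})$. This is $o_P(b)$, because $\tau\nu\sqrt{M_*}\lesssim R^{-1/5}\log K$. Thus, with probability tending to one,

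$$
|\alpha^T\mathbf z_0|\ge c_1\lambda R^{-1/2}.\tag{20}
$$

*The noise contribution.* We show that

$$
\alpha^T\mathbf w_0=O_P(R^{-1/2}),\tag{21}
$$

with asymptotic constants independent of $\lambda$. By (7), it suffices to bound $\mathbf w_0^TG^{-1}h$. If $M\le T$, then $\tau^2\sqrt M\lesssim R^{-1/5}\log^2K\to0$, and (8) applies.

Suppose that $M>T$. Use the superscript $\circ$ for the record $z^\circ+w$. Its forecasting error is $O_P(R^{-1/2})$ by the hypothesis on $\mathcal R$. Applying (1), (6), (7) and (13) to this record gives

$$
\mathbf w_0^T(G^\circ)^{-1}h=O_P(R^{-1/2}).
$$

The matrix $D=Z-Z^\circ$ is supported on the first $M$ columns. Its Frobenius norm $d$ satisfies $d\lesssim Tb\lesssim R^{11/10}$. Since $K\gtrsim RT$, we also have $d/\sqrt K\lesssim R^{-1/5}$.

With $g=G^{-1}\mathbf w_0$ and $f=(G^\circ)^{-1}h$,

$$
\mathbf w_0^T\big((G^\circ)^{-1}-G^{-1}\big)h=g^T(DX^{\circ T}+XD^T)f .
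$$

Put $\theta=K^{-1/2}+\tau\nu$. The expansion $(I+E)^{-1}=I+O_P(\tau)$, for each record, gives

$$
\|D^Tg\|=O_P(d\theta/\sqrt K),\qquad\|D^Tf\|=O_P(d\theta).
$$

Lemma 1 and (13) give

$$
\|X_\flat^Tg\|=O_P\big(\nu(\tau+d/\sqrt K)\big),\qquad\|X_\flat^{\circ T}f\|=O_P(\tau\sqrt M).
$$

The difference is therefore

$$
O_P\big(\nu\,d\theta\,(\tau+d/\sqrt K)\big)=O_P(\nu R^{-1/10}\log K)=o_P(R^{-1/2}).
$$

This proves (21).

By (20) and (21), eventually $\mathcal R\ge(c_1\lambda-C_1)_+^2/(2R)$, with $C_1$ independent of $\lambda$. For large $\lambda$, this contradicts $\mathcal R\lesssim1/R$. ∎

### F. Lower Bound for a Linear Chirp

**Proposition 4.** *Let $s\ge3/2$, fix $\eta\in(0,1/10)$, and put $B=\varepsilon^{1/3-\eta}$. If*

$$
M\ge1/B,\qquad M/K\le B\varepsilon^{\eta/2},\qquad\varepsilon^{-2/3-2\eta}\le K\le\varepsilon^{-8},
$$

*then $\mathcal R\gtrsim B$.*

*Proof.* On $[0,2K]$, take

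$$
z(t)=A\cos\phi(t),\qquad\phi(t)=\frac{\pi t}2+\frac{Bt^2}{2K}.
$$

Its frequency profile has slope $a=B/(\varepsilon K)\le\varepsilon^\eta$. Extend the profile as $\pi/2+\chi(au)$, where $\chi$ is smooth, compactly supported, bounded by $\pi/4$, and equal to the identity near zero. The signal then belongs to the class for small $\varepsilon$.

*The fit learns the whole band.* Van der Corput's estimate bounds an exponential sum of length $n$, whose phase has constant second derivative $\lambda>0$, by $C(n\lambda^{1/2}+\lambda^{-1/2})$ [15]. Lemma 1 thus applies with $U\asymp\sqrt{K/B}$. It gives $\|G-\Sigma\|=o_P(K)$ and $\|W\|=O_P(\sqrt K)$.

Let $m=\lfloor B^{\eta-1}\rfloor\le M$. For $k\le K$ and $j\le m$, the polynomial $\phi(k+j)-\phi(k)-\pi j/2$ is $O(B^\eta)$. Truncate its exponential at order $\lceil1/\eta\rceil$, and apply Lemma 2 in $j$. This gives a predictor $\beta$ with

$$
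V(\beta)\lesssim KB^2+K/m\lesssim KB^{1-\eta}.
$$

Put $e=X\underline x-Z\underline z$. Since $z$ is bounded, $\|e\|=O(\sqrt{MK})$. The vector $\alpha$ minimizes

$$
v\longmapsto V(v)+v^T(G-\Sigma)v-2v^Te .
$$

When $\|G-\Sigma\|\le K/4$, the last two terms together have modulus at most $V(v)/2+4\|e\|^2/K$. Comparing with $\beta$ gives

$$
V(\alpha)=O_P(KB^{1-\eta}).\tag{22}
$$

*The fit transmits noise in that band.* Define

$$
D_j=\frac1K\sum_{k=1}^K z_{k+j}\cos\phi(k),\qquad0\le j\le M .
$$

Write the product of cosines as a sum. The phase $\phi(k+j)-\phi(k)$ gives a geometric sum with ratio $e^{\mathrm iBj/K}$. The phase $\phi(k+j)+\phi(k)$ gives a bounded sum, by (3). Hence

$$
D_0=A/2+o(1),\qquad|D_j|\lesssim\min\{1,1/(Bj)\}.
$$

By the Cauchy–Schwarz inequality and (22),

$$
\Big|D_0-\sum_{j\ge1}\alpha_jD_j\Big|\le\sqrt{V(\alpha)/K}=o_P(1).
$$

Set $\Delta_j=c\sqrt B\,D_j$ for $1\le j\le M$, and $\Delta_j=0$ otherwise. For small $c$ we have $\|\Delta\|\le1$, so the laws of $x$ and $x+\Delta$ are within total variation distance $1/2$. Moreover,

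$$
\|\Delta_X\|\le\|\Delta\|_1\lesssim B^{-1/2}\log K=o(\sqrt K).
$$

Consequently, $\|G'^{-1}\mathbf x_0'\|=O_P(\nu/\sqrt K)$ and $\|X'^TG'^{-1}\mathbf x_0'\|=O_P(\nu)$.

By (22), both $\|\alpha\|$ and $\|r-\underline w\|/\sqrt K$ are $O_P(B^{(1-\eta)/2})$. Only the first $M$ columns of $\Delta_X$ can be nonzero, so

$$
\|\Delta_Xr\|\le\|\Delta\|_1\big(\|\mathbf w_0\|+\|r-\underline w\|\big).
$$

The second term of (12) is therefore $O_P(\nu B^{-\eta/2}\log K)$. This is $o_P(\sqrt B)$, because $\nu\le\sqrt B\,\varepsilon^{\eta/4}$ and $B^{-\eta/2}\le\varepsilon^{-\eta/6}$.

The first term of (12) is $c\sqrt B\,(A/2+o_P(1))$. Lemma 5 gives $\mathcal R\gtrsim B$. ∎

### G. End of the Proof

If $K$ stays bounded, then $\mathcal R\gtrsim1$. Indeed, boundedly many noisy samples cannot reliably distinguish $A\cos(\pi t/2)$ from $2A\cos(\pi t/2)$. Together with Propositions 1 and 2, this proves (iii), since $\gamma$ can be arbitrarily small.

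Now let $\rho=\min\{2s/(4s+3),1/3\}$, and consider admissible pairs with $\mathcal R\le\varepsilon^{\rho/2}$. Then $K\to\infty$, and Proposition 2 gives $K<\varepsilon^{-8}$. With $\gamma=\rho/100$, the second case of Proposition 1 would give $\mathcal R\gtrsim\varepsilon^{2\rho/5}$, which is impossible. Hence

$$
\mathcal R\gtrsim\frac1M+\frac MK .\tag{23}
$$

*Part (i).* Let $R=\varepsilon^{-\rho}$ and suppose that $\mathcal R\lesssim1/R$. By (23), $M\gtrsim R$ and $K\gtrsim RM$. Proposition 3 gives $K\lesssim R^2$. Thus $M\asymp R$ and $K\asymp R^2$, and (23) gives $\mathcal R\gtrsim1/R$.

*Part (ii).* Suppose that $\mathcal R\le\varepsilon^{1/3+o(1)}$. By (23), both $M$ and $K/M$ are at least $\varepsilon^{-1/3+o(1)}$. If $K\ge\varepsilon^{-2/3-2\eta}$ along a sequence, for some small $\eta>0$, then Proposition 4 gives $\mathcal R\gtrsim\varepsilon^{1/3-\eta}$, a contradiction. Thus $K=\varepsilon^{-2/3+o(1)}$ and $M=\varepsilon^{-1/3+o(1)}$, and (23) gives $\mathcal R\ge\varepsilon^{1/3+o(1)}$.

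By Section B, these arguments apply to pairs whose risk is at most $\mathcal R^*_\varepsilon+\varepsilon$. This proves the lower bounds on $\mathcal R^*_\varepsilon$. ∎

## S-II. Proof of Theorem 2

We keep the normalization of Section S-I. Let $n=\lfloor\varepsilon^{-2s/(2s+3)}\rfloor$. Then $\varepsilon n\to0$ and $\varepsilon^sn^{s+1}\asymp n^{-1/2}$.

*Lower bound.* Compare

$$
A\sin(\pi t/2)\qquad\text{and}\qquad A\sin\big(\pi t/2+c\,\varepsilon^s(n-t)_+^{s+1}\big),
$$

continued to $t<0$ as in Proposition 3. For small $c$, both belong to the class, and their restrictions to $t\ge1$ are at Euclidean distance at most one. The observation laws are then within total variation distance $1/2$. The values at zero differ by order $n^{-1/2}$, so every forecast has risk $\gtrsim1/n$ for one of the two signals.

*Upper bound.* Replace each amplitude and phase by its Taylor polynomial at zero, of degree $p$ and $p+1$ respectively. On $[-L,n]$, this approximates any signal of the class within $O(n^{-1/2})$ by a signal $\sum_iQ_i\cos P_i$.

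These approximants depend on boundedly many bounded coefficients, with a Lipschitz constant polynomial in $n$. They therefore contain an $n^{-1/2}$-net, in the uniform norm, with at most $n^C$ elements.

Let $\hat z$ be the least-squares fit to $x_1,\dots,x_n$ within this net. Let $z^\circ$ be a net point within $O(n^{-1/2})$ of $z$, and put $f=\hat z-z^\circ$. With norms and inner products taken on $\{1,\dots,n\}$,

$$
\|f\|^2\le2\langle f,\,w+z-z^\circ\rangle .
$$

The maximum of $n^C$ squared standard Gaussian variables has mean $O(\log n)$. Hence $\mathbb E\|f\|^2\lesssim\log n$. It remains to prove that

$$
\max_{-L\le t\le n}f(t)^2\lesssim\frac{1+\|f\|^2}n .\tag{24}
$$

Pair a component of $\hat z$ with a component of $z^\circ$ when their frequencies at zero differ by less than $\kappa/3$. Each component has at most one partner. Write $f=\operatorname{Re}\sum_gu_g$, where each $u_g$ is either a signed unpaired component or a difference $Qe^{\mathrm iP}-Q^\circ e^{\mathrm iP^\circ}$.

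Amplitudes and frequencies vary by $o(1)$ on the interval. By (3) and summation by parts,

$$
\|f\|^2=\frac12\sum_g\|u_g\|^2+O(1).
$$

It thus suffices to show that $\max|u_g|^2\lesssim\|u_g\|^2/n$. For an unpaired component this holds because $|u_g|\asymp1$. For a pair, put $\psi=P-P^\circ$. Then

$$
|u_g|^2=(Q-Q^\circ)^2+4QQ^\circ\sin^2(\psi/2).
$$

If $\psi$ oscillates by at most one on $[-L,n]$, subtract a multiple of $2\pi$ so that $|\sin(\psi/2)|\asymp|\psi|$ throughout. The required inequality then follows from the corresponding inequality for polynomials.

Otherwise, $\mu=\max|\psi'|$ satisfies $1/(n+L)\le\mu\le1$. By Markov's polynomial inequality, $|\psi'|\ge\mu/2$ on a subinterval of $[1,n]$ of length $cn$. Take $d=\lceil c'/\mu\rceil$ with $c'$ small. Whenever $t$ and $t+d$ lie in this subinterval,

$$
c'/2\le|\psi(t+d)-\psi(t)|\le1+c'.
$$

At least one of these two points has $|\sin(\psi/2)|\gtrsim1$. Hence $\|u_g\|^2\gtrsim n$, while $\max|u_g|\lesssim1$.

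This proves (24). The forecast $\hat z(-\ell)$ therefore has risk $O(\log n/n)$ for $0\le\ell<L$. ∎
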